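\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\renewcommand*{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{example}{Example}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\title{SLDP without Catastrophic Failure:\\ The Minimax Rate for Every Privacy Profile}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Semi-Local Differential Privacy (SLDP), introduced by Kroshnin and Suvorikova, protects each user inside a data-dependent cell and needs no trusted curator. Their protocol occasionally splits a cell by mistake, and the privacy loss is then infinite. We ask how light the tail of the privacy loss can be made, and at what price. For $N$ records from a density bounded above and below on $[0,1)^d$, we determine the minimax errors of location release and of empirical mean estimation for every privacy profile. The bounds match up to constants that do not depend on the profile, and they allow arbitrary interaction. Pure SLDP turns out to coincide with local differential privacy. In contrast, Gaussian tails cost nothing in rate, and neither do doubly exponential tails $\exp(-e^{\gamma s})$, exactly when $\gamma\le d/(d+2)$. In general, the boundary is given by an integral test.
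\end{abstract}

\section{Introduction}
A user in a crowded area can disclose an approximate location and still hide among many others. Local Differential Privacy (LDP) \cite{KLNRS} cannot exploit this, because it hides every record within the whole domain. Semi-Local Differential Privacy (SLDP) \cite{KS} hides a record only within its \emph{privacy region}, a leaf of a $k$-anonymous quadtree built from the data. Nobody knows these regions in advance, so the users have to discover them from noisy counts.

Discovery can go wrong. In the $(\eps,\delta)$-SLDP protocol of \cite{KS}, noise may lead the server to split a true privacy region. Its users then reveal which child they occupy, through the queries that they answer next. The privacy loss is thus infinite with positive probability, and the protocol has no concentrated or Gaussian privacy guarantee. The usual remedy is to control the whole \emph{privacy profile} \cite{BBG}, that is, to require an $(\eps+s,\delta(s))$ guarantee for all $s\ge0$ with $\delta(s)\to0$.

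This leads to our question: \emph{how fast can $\delta(s)$ decay before SLDP loses its advantage over LDP?} The answer is governed by one number, the effective radius
\begin{equation}\label{eq:radius}
r_N:=\left(\int_0^\infty \min\Big\{1,\frac{\Psi(s)}{N}\Big\}^{1+2/d}e^{-s}\,ds\right)^{\frac1{d+2}},
\qquad
\Psi(s):=k+\sup_{0\le u\le s}\frac{\log(1/\delta(u))}{1+u}.
\end{equation}
We prove the following.
\begin{itemize}
\item \textbf{The minimax rate for every profile.} For densities bounded above and below, the optimal mean squared error is of order $r_N^2$ for the users' locations and $r_N^2/N$ for their empirical mean. The constants do not depend on $N$, $k$ or the profile.

\item \textbf{An integral test.} A constant $\delta$ gives the rate $N^{-1-2/d}$ for the mean. A fixed profile preserves this rate if and only if
\begin{equation}\label{eq:test}
\int_0^\infty\left(\frac{\log(1/\delta(s))}{1+s}\right)^{1+2/d}e^{-s}\,ds<\infty .
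\end{equation}
In particular, Gaussian and concentrated privacy cost only a constant factor.

\item \textbf{A phase transition at doubly exponential tails.} If $\log(1/\delta(s))$ is proportional to $e^{\gamma s}$, the rate is $N^{-1-2/d}$ for $\gamma\le d/(d+2)$, and $N^{-1}(N\log N)^{-2/(\gamma(d+2))}$ for larger $\gamma$.

\item \textbf{Collapse of pure SLDP.} Every $(\eps,0)$-SLDP protocol is $\eps$-LDP. A fixed profile permits an improvement on the LDP rate $1/N$ if and only if it never vanishes.
\end{itemize}

\paragraph{Organization of the paper.} Section~\ref{sec:background} recalls the model and related work. Section~\ref{sec:method} sets up the problem and describes our protocol. Section~\ref{sec:theory} proves the upper and lower bounds, and Section~\ref{sec:examples} evaluates them on particular profiles.

\section{Background}\label{sec:background}
Let $\mathcal X=[0,1)^d$ with the Euclidean norm, and let $q=2^d$. A \emph{cell} of level $j\ge0$ is a dyadic cube of side $2^{-j}$; it has $q$ children. We write $F_j(x)$ for the level-$j$ cell containing $x$. For a dataset $\X=(X_1,\dots,X_N)$, let $n_\X(F)$ be the number of records in $F$. The average count at level $j$ is $m_j:=Nq^{-j}$.

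Fix $k\ge1$. The \emph{canonical partition} of \cite{KS} starts from $\mathcal X$ and splits a cell whenever each of its children holds at least $k$ records. The privacy region $U_i^*(\X)$ is the leaf containing $X_i$. A dataset $\X'$ is a \emph{neighbor} of $\X$ if it is obtained by moving one record $X_i$ within $U_i^*(\X)$.

A \emph{protocol} has an arbitrary finite number of steps. At each step, the transcript so far determines a speaker, who is the server or a user, and the speaker publishes a message in a standard Borel space. The law of the message depends only on the transcript and, for a user, on that user's record. Simultaneous messages can be listed one by one, and private coins kept between steps can be integrated out, so both are covered. We denote the transcript by $O$ and its law by $\P_\X$.

\begin{definition}[SLDP \cite{KS}]
A protocol is $(\eps,\delta)$-SLDP if $\P_\X(S)\le e^\eps\,\P_{\X'}(S)+\delta$ for every $\X$, every neighbor $\X'$ of $\X$ and every measurable set $S$.
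\end{definition}

Requiring the same inequality for all replacements of one record gives fully interactive LDP \cite{JMNR}. A trusted curator would have no need for $\delta$ under the SLDP adjacency.

\begin{example}[Pure SLDP with a curator]\label{ex:curator}
Build the canonical partition with threshold $k+1$ in place of $k$. A move within $U=U_i^*(\X)$ changes only the counts of cells strictly inside $U$, and $U$ has a child with at most $k$ records both before and after the move. Hence this partition, and each user's cell in it, are unchanged. Publishing them, together with every record perturbed by Laplace noise at the scale of its cell, is $(\eps,0)$-private for neighbors.
\end{example}

Earlier work also suggests that $\delta$ should be removable. Bun, Nelson and Stemmer \cite{BNS} convert non-interactive approximate LDP protocols into pure ones with the same accuracy. Duchi and Rogers \cite{DR} show that relaxations of LDP do not improve the rates of several estimation problems, even with interaction. The discovery of privacy regions resembles Propose-Test-Release \cite{DL}, and Lin et al.\ \cite{LWMW} make such central mechanisms pure by mixing the output with a uniform distribution and adding noise. We will see that SLDP behaves differently, because it has both a data-dependent adjacency and no curator. The paper \cite{KS} studies accuracy experimentally, and we know of no earlier analysis of SLDP under a decaying profile.

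We borrow several tools. The noisy splitting test and the final Laplace release come from \cite{KS}. Our decoys are a multiscale form of randomized response \cite{Warner}. The exponent $1/(d+2)$ appears for $d=1,2$ in the error of staircase mechanisms at a large pure privacy budget \cite{GV,GV2}. The lower bound uses the product form of transcript likelihoods \cite{BJKS}, a change of measure in the spirit of packing arguments \cite{HT}, and the conditional independence of records given the transcript, as in \cite{CSS}.

\section{Methodology}\label{sec:method}
Fix $\eps\in(0,1]$ and $a\in(0,1]$. Until Section~\ref{sec:examples}, the constants in $\lesssim$ and $\asymp$ depend only on $d$, $a$ and $\eps$.

\begin{definition}[SLDP with a profile]
A profile is a nonincreasing function $\delta\colon[0,\infty)\to[0,1/4]$. A protocol is $(\eps,\delta(\cdot))$-SLDP if it is $(\eps+s,\delta(s))$-SLDP for every $s\ge0$.
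\end{definition}

A constant profile gives the definition of \cite{KS}. Privacy is required on all datasets. Accuracy is measured on i.i.d.\ records from a density $p$ with $a\le p\le1/a$. Some condition of this kind is needed: if $p$ vanishes on a child of $\mathcal X$, every privacy region is the whole domain. Following \cite{KS}, we consider the release of locations and of an empirical mean:
\[
\mathcal R^{\rm loc}_N:=\inf\sup_p\frac1N\sum_{i}\E\|\hat X_i-X_i\|^2,
\qquad
\mathcal R^{\rm mean}_N:=\inf\sup_p\E\Big\|\hat\mu-\frac1N\sum_iX_i\Big\|^2 .
\]
The infima range over $(\eps,\delta(\cdot))$-SLDP protocols and over estimators computed from $O$.

\subsection{Discovery of Privacy Regions from Decoys}
Our protocol has two new ingredients. First, each user takes part with a \emph{decoy} $Y_i$. It usually equals $X_i$, but with a small probability $\eta_j$ it is uniform on $F_j(X_i)$. This bounds the loss caused by any sequence of wrong splits. Second, a cell at height $h$ above the finest level must pass the splitting test $h$ times in a row. The evidence for a split then grows in step with the loss that it could cause. Decoys can themselves make an empty cell look crowded, so the server also refuses to split overfull cells.

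\paragraph{Constants.} Put $\theta_j:=am_{j+1}/8$. By Chernoff bounds, there is $c=c(d,a,\eps)>0$ such that, for all $j$, we have $cm_j\le\theta_j$ and each of the following events has probability at most $e^{-cm_j}$:
\begin{itemize}
\item[(E1)] a sum of at most $2m_j/a$ independent $\mathrm{Lap}(0,4/\eps)$ variables is at least $2\theta_j$;
\item[(E2)] a binomial variable with mean at most $m_j/a$ exceeds $2m_j/a$;
\item[(E3)] a binomial variable with mean at least $8\theta_j$ is less than $6\theta_j$.
\end{itemize}
Set $\eta_*:=a^2/200$, $\kappa:=\log(8q/\eta_*)$ and $b_0:=c/(2+2\kappa)$.

\paragraph{Depth and decoy probabilities.} For $b>0$, define
\[
t_j(b):=\inf\{s\ge0:\Psi(s)\ge b\,m_j\}\in[0,\infty],
\qquad
\sigma(b):=\sum_{j\ge0}2^{-j(d+2)}e^{-t_j(b)} .
\]
Since $\Psi\ge1$, we have $t_j(b)=0$ for large $j$, so $\sigma(b)>0$. Let $J$ be the largest nonnegative integer with $2^{J(d+2)}\sigma(b_0)\le\eta_*$, and let $J=0$ if there is none. For $0\le j<J$, put
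\begin{equation}\label{eq:eta}
h_j:=J-j,\qquad \eta_j:=q^{h_j}e^{-t_j(b_0)}+\eta_*8^{-h_j}.
\end{equation}
Let $\eta_j:=0$ for $j\ge J$, and $\bar\eta_j:=\sum_{l\le j}\eta_l$. The choice of $J$ gives
\begin{equation}\label{eq:small}
\sum_{j<J}4^{h_j}\eta_j\le2\eta_*,\qquad\text{hence}\qquad \bar\eta_j\le2\eta_*\min\{1,4^{j-J}\}\quad\text{for all }j.
\end{equation}
In particular $\eta_j<1$, which forces $t_j(b_0)>0$ for $j<J$. Therefore
\begin{equation}\label{eq:crowd}
k+1\le\Psi(0)<b_0m_j\le cm_j\le\theta_j\qquad(j<J).
\end{equation}

\paragraph{Removing the bias.} Let $f\colon\mathcal X\to\mathbb R^d$ be the $1$-Lipschitz function to be released. Scalar functions are a special case. Let $A_j$ be the operator that averages a function over each level-$j$ cell. The decoy acts on functions by
\[
Q\varphi(x):=\E[\varphi(Y_i)\mid X_i=x]=\sum_{j<J}\eta_jA_j\varphi(x)+(1-\bar\eta_J)\varphi(x).
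\]
The differences $D_j:=A_{j+1}f-A_jf$ satisfy $\|D_j\|_\infty\le\sqrt d\,2^{-j}$ and $QD_j=(1-\bar\eta_j)D_j$. Also, $f=A_0f+\sum_jD_j$ uniformly. Hence
\begin{equation}\label{eq:g}
g:=f+\sum_{j\ge0}\frac{\bar\eta_j}{1-\bar\eta_j}D_j
\qquad\text{satisfies}\qquad
Qg=f,\quad\|g-f\|_\infty\le\tfrac12\sqrt d\,2^{-J},
\end{equation}
where the last bound uses \eqref{eq:small}. On a cell of level $j\le J$, any two values of $g$ thus differ by at most $2d\,2^{-j}$ in $\ell_1$ norm.

Algorithms~\ref{alg:client} and~\ref{alg:server} give the protocol. By the Laplace mechanism \cite{DMNS}, each answer to a probe is $\eps/2$-differentially private in $Y_i$. So is the final report, when $Y_i$ ranges over the user's closed cell. Cells of one level can be processed in parallel, so there are $O(1+\log^2N)$ rounds.

\begin{algorithm}[tb]
\caption{Client side}\label{alg:client}
\begin{algorithmic}
\STATE Privately draw $\ell_i\in\{0,\dots,J-1,\infty\}$, with $\P\{\ell_i=j\}=\eta_j$ for $j<J$
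\STATE If $\ell_i=\infty$, set $Y_i\gets X_i$; otherwise draw $Y_i$ uniformly from $F_{\ell_i}(X_i)$
\STATE $j\gets0$
\WHILE{the cell $F=F_j(Y_i)$ is not closed}
\STATE Answer each probe of $F$ with $\mathbf I\{Y_i\in G\}+\xi_G$ for all children $G$, with fresh $\xi_G\sim\mathrm{Lap}(0,4/\eps)$
\STATE If $F$ is split, announce $F_{j+1}(Y_i)$ and set $j\gets j+1$
\ENDWHILE
\STATE Once all cells are closed, send $W_i=g(Y_i)+\zeta_i$, where $\zeta_i\sim\mathrm{Lap}(0,4d\,2^{-j}/\eps)^{\otimes d}$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[tb]
\caption{Server side}\label{alg:server}
\begin{algorithmic}
\STATE Declare $\mathcal X$ active
\FOR{$j=0,\dots,J-1$ and every active cell $F$ of level $j$}
\STATE Read $n_\Y(F)$ from the announcements (it equals $N$ if $j=0$)
\IF{$n_\Y(F)>2m_j/a$}
\STATE Close $F$
\ELSE
\STATE Probe $F$ up to $h_j$ times; a probe passes if, for every child, the answers sum to at least $4\theta_j$
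\STATE At the first failure, close $F$; if all $h_j$ probes pass, split $F$ and declare its children active
\ENDIF
\ENDFOR
\STATE Close the active cells of level $J$
\STATE {\bfseries Output:} $W_1,\dots,W_N$ and $\hat\mu=\frac1N\sum_iW_i$
\end{algorithmic}
\end{algorithm}

\section{Theoretical analysis}\label{sec:theory}
We start with two lemmas. The first relates the sum $\sigma(b)$ to the radius \eqref{eq:radius}. The second shows that a cell with a sparse child rarely survives several probes.

\begin{lemma}\label{lem:dyadic}
For every $b>0$, the ratio $\sigma(b)/r_N^{d+2}$ lies between two positive constants that depend only on $b$ and $d$. In particular, $2^{-J}\lesssim r_N$.
\end{lemma}
\begin{proof}
Since $\Psi$ is nondecreasing, $e^{-t_j(b)}=\int_0^\infty\mathbf I\{\Psi(s)\ge bm_j\}e^{-s}ds$. Hence
\[
\sigma(b)=\int_0^\infty\sum_{j\ge0}2^{-j(d+2)}\,\mathbf I\Big\{2^{-jd}\le\frac{\Psi(s)}{bN}\Big\}\,e^{-s}ds .
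\]
The inner sum is geometric, and is comparable to $\min\{1,\Psi(s)/(bN)\}^{1+2/d}$. This proves the first claim. The second follows from $2^{(J+1)(d+2)}\sigma(b_0)>\eta_*$.
\end{proof}

\begin{lemma}\label{lem:false}
Let $U$ be a cell of level $j<J$ with a child $G$ such that $n_\X(G)\le k$. For an integer $1\le u\le h_j$, let $B_u$ be the event that $U$ is probed and passes its first $u$ probes. Then $\P_\X(B_u)\le2e^{-cum_j}$.
\end{lemma}
\begin{proof}
Write $h=h_j$. For $l\le j$, let $U_l$ be the level-$l$ cell containing $U$.

Suppose first that $n:=n_\X(U_l)>4m_l/a$ for some $l\le j$. The event $B_u$ requires $n_\Y(U_l)\le2m_l/a<n/2$. So more than half of these $n$ users must have a decoy outside $U_l$. Each does so independently, with probability at most $\bar\eta_j$. By \eqref{eq:small} and $c\le1$,
\[
\P_\X(B_u)\le2^n\bar\eta_j^{\,n/2}\le4^{-hn/2}\le e^{-cum_j}.
\]

Suppose now that $n_\X(U_l)\le4m_l/a$ for all $l\le j$. Let $V$ be the number of users with $\ell_i\le j$ and $Y_i\in G$. It is a sum of independent indicators, with
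\[
\E V\le\sum_{l\le j}\frac{4m_l}{a}\,\eta_l\,q^{\,l-j-1}=\frac{32\,\bar\eta_j\theta_j}{a^2}\le\frac{4^{-h}\theta_j}{e}.
\]
The Chernoff bound gives $\P\{V\ge\theta_j\}\le(e\,\E V/\theta_j)^{\theta_j}\le e^{-cum_j}$.

A user with $\ell_i>j$ has $Y_i\in G$ only if $X_i\in G$. So if $V<\theta_j$, then $n_\Y(G)\le k+\theta_j\le2\theta_j$ by \eqref{eq:crowd}. Given such decoys, a probe of $U$ passes only if the noise in coordinate $G$ sums to at least $2\theta_j$. A probed cell has at most $2m_j/a$ users. By (E1), the probability of passing $u$ probes is then at most $e^{-cum_j}$.
\end{proof}

We can now prove the privacy guarantee. The decoys handle large losses, and the repeated probes handle the rest.

\begin{theorem}[Privacy]\label{thm:privacy}
The protocol is $(\eps,\delta(\cdot))$-SLDP. The defining inequalities also hold with $\X$ and $\X'$ exchanged.
\end{theorem}
\begin{proof}
Let $\X'$ be obtained by moving $X_i$ within $U=U_i^*(\X)$, and let $j$ be the level of $U$. We use only two facts: $X_i,X_i'\in U$, and some child of $U$ has at most $k$ records in both datasets. Both are symmetric in $\X$ and $\X'$.

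Fix a measurable set $S$. Let $\pi(y)$ be the probability of $S$ when $Y_i=y$ and the other decoys are drawn as usual. Then $\P_\X(S)=Q\pi(X_i)$ and $\P_{\X'}(S)=Q\pi(X_i')$. Only the final report depends on the position of $Y_i$ inside its level-$J$ cell. Hence $\pi$ varies by a factor of at most $e^{\eps/2}$ on each such cell. If $j\ge J$, this gives $\P_\X(S)\le e^{\eps/2}\P_{\X'}(S)$, and we are done.

Assume $j<J$, and write $h=h_j$. By \eqref{eq:eta},
\begin{equation}\label{eq:T}
0<T:=\log(q^h/\eta_j)\le\min\{t_j(b_0),\ \kappa h\}.
\end{equation}

\emph{Case $s\ge T$.} Let $\pi_U$ be the average of $\pi$ over $U$. For $y\in U$, we have $\pi(y)\le e^{\eps/2}A_J\pi(y)\le e^{\eps/2}q^h\pi_U$. The sum $R:=\sum_{l<j}\eta_lA_l\pi(X_i)$ is the same for $X_i$ and $X_i'$. Therefore
\[
\P_\X(S)\le R+e^{\eps/2}q^h\pi_U,\qquad \P_{\X'}(S)\ge R+\eta_j\pi_U .
\]
It follows that $\P_\X(S)\le e^{\eps/2+T}\P_{\X'}(S)\le e^{\eps+s}\P_{\X'}(S)$.

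\emph{Case $s<T$.} Put $u:=\min\{h,1+\lfloor s\rfloor\}$. Couple the two executions so that they share $\ell_i$ and the decoys of all other users, and also share $Y_i$ when $\ell_i\le j$. The two decoys of user $i$ are then equal, or both lie in $U$.

Condition on the decoys, and suppose that both lie in $U$. The two densities of a transcript differ only in the factors of user $i$. That user's answers and announcements at strict ancestors of $U$ have the same law in both executions. Outside $B_u$, the cell $U$ is probed at most $u$ times and is not split, so the final report is made in a cell containing $U$. The density ratio is thus at most $e^{(u+1)\eps/2}\le e^{\eps+s}$ outside $B_u$. The same is trivially true for equal decoys. Averaging over the decoys and applying Lemma~\ref{lem:false}, we get
\[
\P_\X(S)\le e^{\eps+s}\,\P_{\X'}(S)+2e^{-cum_j}.
\]

By \eqref{eq:T}, $1+s\le(1+\kappa)h$. Since $\kappa\ge1$, this gives $u\ge(1+s)/(1+\kappa)$. Also $s<t_j(b_0)$, so $\Psi(s)<b_0m_j$. Hence
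\[
cum_j\ge2b_0m_j(1+s)\ge2\log(1/\delta(s)),
\]
and $2e^{-cum_j}\le2\delta(s)^2\le\delta(s)$.
\end{proof}

\begin{theorem}[Upper bound]\label{thm:upper}
For every density $a\le p\le1/a$ and every $1$-Lipschitz $f$,
\[
\frac1N\sum_i\E\|W_i-f(X_i)\|^2\lesssim r_N^2,
\qquad
\E\Big\|\hat\mu-\frac1N\sum_if(X_i)\Big\|^2\lesssim\frac{r_N^2}{N}.
\]
\end{theorem}
\begin{proof}
Given $\X$, the vectors $g(Y_i)-f(X_i)$ are independent, and they are centered because $Qg=f$. Given everything that precedes the final reports, the $\zeta_i$ are independent and centered. These $2N$ vectors are therefore orthogonal in $L^2$, and it suffices to prove the first bound. By \eqref{eq:small} and \eqref{eq:g},
\[
\E\|g(Y_i)-f(X_i)\|^2\lesssim4^{-J}+\sum_{j<J}\eta_j4^{-j}\lesssim4^{-J}.
\]

Next, $\E\|\zeta_i\|^2\lesssim\E\,4^{-K_i}$, where $K_i$ is the level of the closed cell of user $i$. The decoys are i.i.d.\ with density $Qp$, which also lies between $a$ and $1/a$. A cell $F$ of level $j<J$ can be closed only if it is overfull, or a child has fewer than $6\theta_j$ decoys, or one of at most $qh_j$ noise sums is below $-2\theta_j$. By (E1)--(E3),
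\[
\P\{F\text{ is closed}\}\le3qh_j\,e^{-cm_j}\le3qh_j\exp(-2^{h_j}).
\]
The last step uses $cm_{J-1}\ge2$, from \eqref{eq:crowd}. Since $m_j\ge1$, we have $\E\,n_\Y(F)^2\lesssim m_j^2$. The Cauchy--Schwarz inequality, applied to each of the $q^j$ cells of level $j$, gives
\[
\frac1N\sum_i\P\{K_i=j\}=\frac1N\sum_F\E\big[n_\Y(F)\,\mathbf I\{F\text{ is closed}\}\big]\lesssim\sqrt{h_j}\,\exp(-2^{h_j-1}).
\]
Hence $\frac1N\sum_i\E\,4^{-K_i}\lesssim4^{-J}\big(1+\sum_{h\ge1}4^h\sqrt h\exp(-2^{h-1})\big)\lesssim4^{-J}$. Lemma~\ref{lem:dyadic} completes the proof.
\end{proof}

We turn to the lower bound. The definition of SLDP says nothing directly about moves across a crowded cell $F$. However, the other users in $F$ could all have been in one child, and their messages cannot rule this out until one of them has suffered a large loss. We apply the definition to the first user to whom this happens.

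\begin{lemma}[First exposure]\label{lem:first}
Consider any $(\eps',\delta')$-SLDP protocol, and let $t>\eps'$. Let $\X'$ be obtained from $\X$ by moving one record within a cell $F$, and let $n=n_\X(F)$. Then, for every measurable $S$,
\[
\P_\X(S)\le e^t\,\P_{\X'}(S)+\frac{qn\,e^{t(n-1)}}{1-e^{\eps'-t}}\,\delta' .
\]
\end{lemma}
\begin{proof}
Let $i$ be the user who moves, and let $I=\{l:X_l\in F\}$. Choose a point $z_G$ in each child $G$ of $F$, with $X_i'$ among them. All datasets below have entries in the finite set formed by the $X_l$ and the $z_G$. At each step, the average of the message laws over this set dominates each of them. So on such a dataset $\Z$, the first $\tau$ messages have density $\prod_lL_l^\tau(Z_l)$ with respect to a common measure. Here $L_l^\tau(x)$ is the product of the densities of the messages sent so far by user $l$, evaluated at the record $x$.

For $l\in I$, call the pair $(l,G)$ \emph{exposed} at time $\tau$ if $L_l^\tau(X_l)>e^tL_l^\tau(z_G)$. No pair is exposed at time $0$. Let $E_{l,G}$ be the event that some pair is eventually exposed, and that $(l,G)$ is exposed at the first such time $\tau$. On this event, user $l$ is the speaker at time $\tau$. Consequently, no pair of any other user is exposed at that time.

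Let $H$ be the child of $F$ containing $X_l$. Form $\Z$ from $\X$ by moving all users in $I\setminus\{l\}$ to $z_H$. Form $\Z'$ from $\Z$ by moving user $l$ to $z_G$. Comparing the densities at time $\tau$, and summing over the possible values of $\tau$, we obtain
\[
\P_\X(E_{l,G})\le e^{t(n-1)}\,\P_\Z(E_{l,G}),
\qquad
\P_{\Z'}(E_{l,G})\le e^{-t}\,\P_\Z(E_{l,G}).
\]
In $\Z$, the cell $F$ has an empty child. Thus $U_l^*(\Z)\supseteq F$, and $\Z'$ is a neighbor of $\Z$. By SLDP and the second inequality,
\[
\P_\Z(E_{l,G})\le e^{\eps'-t}\,\P_\Z(E_{l,G})+\delta' .
\]
It follows that $\P_\X(E_{l,G})\le e^{t(n-1)}\delta'/(1-e^{\eps'-t})$. There are $qn$ pairs. Outside the union of their events, the density of the transcript under $\X$ is at most $e^t$ times its density under $\X'$.
\end{proof}

\begin{theorem}[Minimax rates]\label{thm:main}
For all $N$, all $k$ and every profile,
\[
\mathcal R^{\rm loc}_N\asymp r_N^2,\qquad\mathcal R^{\rm mean}_N\asymp r_N^2/N .
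\]
The lower bounds hold already for the uniform density, with constants depending only on $d$.
\end{theorem}
\begin{proof}
Theorems~\ref{thm:privacy} and~\ref{thm:upper} with $f(x)=x$ give the upper bounds. For the lower bounds, fix any $(\eps,\delta(\cdot))$-SLDP protocol.

\emph{Step 1: protection in cells with few users.} Let $\X,\X',F,n$ be as in Lemma~\ref{lem:first}. We claim that
\begin{equation}\label{eq:few}
n-1<\frac{\Psi(s)}{4(d+5)}
\quad\Longrightarrow\quad
\P_\X(S)\le e^{s+2}\,\P_{\X'}(S)+\tfrac14\quad\text{for all }S.
\end{equation}
If $n\le k$, then $F$ is not split, so $\X'$ is a neighbor of $\X$ and the claim follows from $\delta(0)\le1/4$. If $n>k$, then $n\le2(n-1)$, so $\Psi(s)-k>(d+5)n$. Hence $\log(1/\delta(u))>(d+5)(1+u)n$ for some $u\le s$. Apply Lemma~\ref{lem:first} with $\eps'=\eps+u$ and $t=u+2$. The additive term is at most $2qn\,e^{2(1+u)n}\delta(u)$. This is at most $1/4$, because $\log(8qn)\le(d+3)n$.

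\emph{Step 2: one scale.} Let the records be i.i.d.\ uniform. Fix a user $i$ and an estimator $\hat X=\hat X(O)$ with $D:=\E\|\hat X-X_i\|^2<\infty$. Fix $r>4\sqrt D$ and put $b_1:=32(d+5)$. Take a level $j$ with $t_j(b_1)<\infty$, and any $s>t_j(b_1)$.

Form $\X'$ by resampling $X_i$ uniformly in $F=F_j(X_i)$. The pair $(\X,\X')$ is exchangeable. Define
\[
S(x,x'):=\big\{o:\ \|\hat X(o)-x\|\le r,\ \ \|\hat X(o)-x'\|>2^{-j}/32\big\}.
\]
A ball of radius $\rho$ covers at most a fraction $(2^{j+1}\rho)^d$ of $F$. Together with Markov's inequality, this gives
\[
\E\,\P_\X\big(S(X_i,X_i')\big)\ge1-\tfrac1{16}-\tfrac1{16}=\tfrac78 .
\]
Since $\E[n_\X(F)-1]\le m_j$, we have $n_\X(F)-1<8m_j$ with probability at least $7/8$. As $\Psi(s)\ge b_1m_j$, the hypothesis of \eqref{eq:few} then holds. Therefore
\[
\tfrac78\le e^{s+2}\,\E\,\P_{\X'}\big(S(X_i,X_i')\big)+\tfrac14+\tfrac18 .
\]
By exchangeability, the last expectation equals $\E\,\P_\X(S(X_i',X_i))$. Integrating over $X_i'$ first shows that it is at most $(2^{j+1}r)^d\,\P\{\|\hat X-X_i\|>2^{-j}/32\}$. Letting $s\downarrow t_j(b_1)$, we obtain
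\begin{equation}\label{eq:scale}
2^{-j(d+2)}e^{-t_j(b_1)}\le2e^2(2r)^d\;4^{-j}\,\P\big\{32\|\hat X-X_i\|>2^{-j}\big\}.
\end{equation}
This also holds trivially when $t_j(b_1)=\infty$.

\emph{Step 3: all scales.} For $z\ge0$, we have $\sum_j4^{-j}\mathbf I\{z>2^{-j}\}\le\frac43z^2$. Summing \eqref{eq:scale} over $j$ gives $\sigma(b_1)\lesssim r^dD$. Let $r\downarrow4\sqrt D$ and apply Lemma~\ref{lem:dyadic}. This yields $D\gtrsim r_N^2$ for every user, and proves the bound on $\mathcal R_N^{\rm loc}$.

\emph{Step 4: the mean.} The records are conditionally independent given $O$. Indeed, they are independent initially, and each message updates only the speaker's factor of the posterior. Posterior variances therefore add, and for every $\hat\mu$,
\[
\E\Big\|\hat\mu-\frac1N\sum_iX_i\Big\|^2\ge\frac1{N^2}\sum_i\E\big\|X_i-\E[X_i\mid O]\big\|^2\gtrsim\frac{r_N^2}{N}.\qedhere
\]
\end{proof}

\begin{remark}
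We have not determined the sharp dependence on $d$, $a$ and $\eps$. The lower bound for the mean concerns the $d$ coordinates jointly. For a single scalar function in dimension $d\ge2$, we claim only the upper bound.
\end{remark}

\section{Examples}\label{sec:examples}
For a constant profile, Theorem~\ref{thm:main} gives
\[
\mathcal R_N^{\rm mean}\asymp\frac1N\min\Big\{1,\frac{k+\log(1/\delta)}{N}\Big\}^{2/d}.
\]
From now on, $k$ and the profile are fixed, constants may depend on them, and $N\to\infty$. The benchmark is thus $N^{-1-2/d}$, and no profile gives a better rate. We write $\lambda:=1+2/d$.

\subsection{Profiles that cost nothing}
\begin{corollary}[Integral test]\label{cor:test}
We have $\mathcal R_N^{\rm mean}\asymp N^{-\lambda}$ if \eqref{eq:test} holds, and $N^\lambda\mathcal R_N^{\rm mean}\to\infty$ otherwise.
\end{corollary}
\begin{proof}
By monotone convergence, $N^\lambda r_N^{d+2}$ increases to $\int_0^\infty\Psi(s)^\lambda e^{-s}ds$. It remains to show that this integral is finite exactly when \eqref{eq:test} holds. Put $\phi(s)=\log(1/\delta(s))/(1+s)$. One direction follows from $\Psi\ge\phi$. For the other, monotonicity of $\delta$ gives $\phi(v)\ge\phi(u)/2$ for $v\in[u,u+1]$. Hence $\sup_{u\le s}\phi(u)^\lambda\le2^\lambda\int_0^{s+1}\phi(v)^\lambda dv$. By Fubini's theorem, the integral of the right side against $e^{-s}ds$ is at most $2^\lambda e\int_0^\infty\phi(v)^\lambda e^{-v}dv$.
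\end{proof}

A mechanism is $\nu$-Gaussian private if and only if it is $(t,\delta_\nu(t))$-private, in both directions, for all $t\ge0$ \cite{DRS}. Here $\delta_\nu(t)=\E(1-e^{t-L})_+$ with $L\sim\mathcal N(\nu^2/2,\nu^2)$. This implies $\nu^2/2$-zero-concentrated privacy in the sense of \cite{BS}.

\begin{corollary}[Gaussian SLDP]
For every fixed $\nu>0$, the rate $N^{-\lambda}$ is attained by protocols that are $\nu$-Gaussian private for the SLDP adjacency.
\end{corollary}
\begin{proof}
Choose $\eps\in(0,1]$ with $e^\eps-1\le\delta_\nu(1)/2$, and let $\delta(s)=\delta_\nu(1+s)/4$. Theorem~\ref{thm:privacy} gives the required inequalities for $t\ge\eps$. It also bounds the total variation distance by $e^\eps-1+\delta(0)\le\delta_\nu(1)$, which covers $t<\eps$. Finally, $\delta_\nu(t)\ge(1-1/e)\,\P\{L>t+1\}$. So $\log(1/\delta(s))=O(1+s^2)$, and \eqref{eq:test} holds.
\end{proof}

\subsection{Doubly exponential profiles}
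\begin{corollary}[Phase transition]
Let $\delta(s)=\delta_0^{\exp(\gamma s)}$, where $0<\delta_0\le1/4$ and $\gamma\ge0$. Then
\[
\mathcal R_N^{\rm mean}\asymp
\begin{cases}
N^{-1-2/d},&\gamma\le d/(d+2),\\[2pt]
N^{-1}(N\log N)^{-\frac{2}{\gamma(d+2)}},&\gamma>d/(d+2).
\end{cases}
\]
\end{corollary}
\begin{proof}
The integrand in \eqref{eq:test} is proportional to $e^{(\gamma\lambda-1)s}(1+s)^{-\lambda}$. Since $\lambda>1$, it is integrable exactly when $\gamma\lambda\le1$. Suppose $\gamma\lambda>1$, and put $s_N=\gamma^{-1}\log(N\log N)$. We have $\Psi(s)\asymp e^{\gamma s}/(1+s)$, so $\Psi(s_N)\asymp N$. In \eqref{eq:radius}, the integral over $[s_N,\infty)$ is therefore of order $e^{-s_N}$. The integral over $[0,s_N]$ is at most a constant times $N^{-\lambda}e^{(\gamma\lambda-1)s_N}(1+s_N)^{-\lambda}\asymp e^{-s_N}$. Thus $r_N^{d+2}\asymp(N\log N)^{-1/\gamma}$.
\end{proof}

For the planar quadtrees of \cite{KS}, the threshold is $\gamma=1/2$. As $\gamma$ grows beyond it, the exponent of $1/N$ decreases continuously from $2$ towards the LDP value $1$.

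\subsection{Profiles that vanish}
\begin{corollary}[Collapse]
Every $(\eps,0)$-SLDP protocol is $\eps$-LDP. For a fixed profile, $N\mathcal R_N^{\rm mean}\to0$ if and only if $\delta(s)>0$ for all $s$.
\end{corollary}
\begin{proof}
For the first claim, apply Lemma~\ref{lem:first} with $F=\mathcal X$ and $\delta'=0$, and let $t\downarrow\eps$. For the second, dominated convergence gives $r_N^{d+2}\to\int_0^\infty\mathbf I\{\delta(s)=0\}e^{-s}ds$. As $\delta$ is nonincreasing, this limit is zero exactly when $\delta$ never vanishes.
\end{proof}

By Example~\ref{ex:curator}, no such collapse occurs with a trusted curator. The parameter $\delta$ in SLDP is therefore the price of discovering the privacy regions without one.

\end{document}
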